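\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\M}{\boldsymbol M}
\newcommand{\T}{\mathcal T}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Lc}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A central limit theorem for Fr\'echet means in compact Alexandrov spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We establish a central limit theorem (CLT) for the sample Fr\'echet mean in a compact, finite-dimensional Alexandrov space with curvature bounded below, allowing the population density to be positive on the cut locus of the mean. Earlier CLTs with a cut locus correction require a smooth Riemannian manifold. Here the only additional geometric requirement is a curvature bound at one point, the population mean. For distributions with a density, this requirement holds automatically on orbit spaces, such as Kendall's shape spaces, and on boundaries of convex polytopes. An example shows that the second-order expansion underlying the CLT can fail without it. The limiting covariance is explicit, and its non-standard term comes only from points joined to the mean by exactly two minimal geodesics. The proof replaces the smooth structure theory of the cut locus by an average over the geodesic flow.
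\end{abstract}

\section{Introduction}

A Fr\'echet mean of a distribution on a metric space is a point which minimises expected squared distance. Many of the spaces on which such means are used are not smooth manifolds. Kendall's shape spaces in three or more dimensions and spaces of unlabelled configurations are quotients with singularities, and a convex surface may have creases and vertices. All of these have curvature bounded below in the sense of Alexandrov. This paper concerns the limit distribution of the sample mean in such spaces.

On a smooth manifold the main obstacle to a CLT is the cut locus of the population mean. Bhattacharya and Patrangenaru \cite{BP} kept the distribution away from it, and Bhattacharya and Lin \cite{BL} allowed a small amount of mass nearby. Hotz and Huckemann \cite{HH} found that, on the circle, a positive density at the antipode changes the limiting variance. Hotz, Le and Wood \cite{HLW} identified the corresponding correction on a general smooth compact manifold, assuming a volume bound for the region swept out by nearby cut loci and integrability of the pointwise Hessian. Banerjee et al.\ \cite{BBD} treated real Grassmannians, and Qiu, Yao and Yu \cite{QYY} showed that both assumptions are redundant on every smooth compact manifold. The last of these is the strongest result of this type known to us. Its proof, like that in \cite{HLW}, rests on the fact that, away from a negligible set, the distance function is locally the minimum of at most two smooth functions.

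Less is known in singular spaces. The CLT of Mattingly et al.\ \cite{MMT} concerns stratified spaces with curvature bounded above. For curvature bounded below, Le Gouic et al.\ \cite{LPRS} obtained rates of convergence under conditions such as extendibility of geodesics. Huckemann \cite{Hu} showed that means in orbit spaces lie in the manifold part under mild conditions, but this does not control a cut locus which runs into the singular set. In a general Alexandrov space there is no Jacobi equation, and both the singular set and the cut locus may be dense in an open set.

Our aims are (i) to show that the CLT of \cite{HLW} holds in every compact finite-dimensional Alexandrov space, provided that the curvature is bounded at the mean itself; and (ii) to express the limiting covariance without using smoothness. The main tool is the invariance of the Liouville measure under the geodesic flow, due to Kapovitch, Lytchak and Petrunin \cite{KLP} and Bru\`e, Mondino and Semola \cite{BMS}. It reduces the problem to one about semi-concave functions of a real variable. The Laplacian of a distance function might now have a singular part besides its jump part, something which cannot happen in the smooth case \cite{MMU}. A central step is to show that any such part leaves the covariance unchanged.

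Section 2 contains the statements and some examples. The expansion of the Fr\'echet function, Theorem 1, is proved in Section 3, and the CLT, Theorem 2, is deduced in Section 4.

\section{Main Results}

\subsection{Central Limit Theorem}

Let $(\M,\rho)$ be a compact Alexandrov space with curvature bounded below, of finite dimension $m$, possibly with boundary; see \cite{BGP,AKP} for terminology. We take $m\geq2$, since otherwise $\M$ is an interval or a circle, and we rescale so that the curvature is at least $-1$. Write $\vol_k$ for $k$-dimensional Hausdorff measure and $\vol=\vol_m$. A point $y$ is \emph{regular} if its tangent cone $\T_y$ is isometric to $\mathbb R^m$.

For a probability measure $\mu$ on $\M$ put
\[
F_\mu(x)=\int_{\M}\rho(x,y)^2\dd\mu(y),
\]
and let $x_0$ be a minimiser of $F_\mu$. Given independent observations $\xi_1,\ldots,\xi_n$ from $\mu$, let $\hat\xi_n$ be any measurable minimiser of $\sum_i\rho(\cdot,\xi_i)^2$. We first record a form of the manifold stability principle, for which no novelty is claimed; compare \cite{Hu,Oh}.

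\begin{proposition}\label{p:reg}
If $\mu$ has a non-zero absolutely continuous part, then $x_0$ is regular.
\end{proposition}

Suppose that $x_0$ is regular. Let $\Sigma$ be the unit sphere of $\T_{x_0}$ and $r=\rho(x_0,\cdot)$. For $\theta\in\Sigma$, let $\gamma_\theta:[0,c(\theta)]\to\M$ be the longest minimal unit speed geodesic from $x_0$ in direction $\theta$. If $y=\gamma_\theta(s)$, we write $y=\exp(s\theta)$ and $\log y=s\theta$, making a measurable choice when $\theta$ is not unique. Let $\Cc$ be the set of points joined to $x_0$ by more than one minimal geodesic, and $\Hc\subseteq\Cc$ the set of regular points for which there are exactly two.

We say that $\M$ has \emph{bounded curvature at} $x_0$ if $x_0$ is regular and there are $R_0,\kappa>0$ such that $c\geq R_0$ on $\Sigma$ and
\begin{equation}\label{bc}
\bigl|\rho(\gamma_\theta(s),\gamma_{\theta'}(s'))^2-|s\theta-s'\theta'|^2\bigr|
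\leq \kappa\,(ss')^2\,|\theta-\theta'|^2
\end{equation}
for all $\theta,\theta'\in\Sigma$ and $s,s'\in[0,R_0]$. For a symmetric operator $A$ we write $A[v]=\ip{Av}{v}$.

\begin{theorem}\label{t:exp}
Assume that
\begin{enumerate}
\item[(i)] $\M$ is a compact finite-dimensional Alexandrov space with curvature bounded below;
\item[(ii)] $x_0$ is the unique minimiser of $F_\mu$;
\item[(iii)] $\mu=\psi\,\vol+\mu'$, where $\psi\geq0$ is bounded, Borel, and continuous at $\vol_{m-1}$-almost every point of $\Hc$, and where the measure $\mu'$, which may be zero, is carried by a compact set $Y_0$ such that the second derivative of $u\mapsto\rho(\exp u,y)^2$ exists and is jointly continuous for $u$ near $0$ and $y\in Y_0$;
\item[(iv)] $\M$ has bounded curvature at $x_0$.
\end{enumerate}
Then $\int\log y\dd\mu(y)=0$, the integrals defining the operator $\Psi_\mu(x_0)$ in \eqref{Psi} converge absolutely, and, as $x\to x_0$,
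\begin{equation}\label{expansion}
F_\mu(x)=F_\mu(x_0)+\Psi_\mu(x_0)[\log x]+o(\rho(x,x_0)^2).
\end{equation}
\end{theorem}

\begin{theorem}\label{t:clt}
Assume (i)--(iv), and also that (v) $\Psi_\mu(x_0)$ is invertible. Then
\[
\sqrt n\,\log\hat\xi_n=\Psi_\mu(x_0)^{-1}\frac1{\sqrt n}\sum_{i=1}^n\log\xi_i+o_p(1).
\]
In particular, with $V_0=\mathrm{Cov}(\log\xi_1)$,
\[
\sqrt n\,\log\hat\xi_n\overset{d}{\to}\mathfrak N_m\bigl\{0,\Psi_\mu(x_0)^{-1}V_0\Psi_\mu(x_0)^{-1}\bigr\}.
\]
\end{theorem}

Condition \eqref{bc} holds at a smooth point, so Proposition \ref{p:reg} gives the following.

\begin{corollary}\label{cor}
Suppose that $\M$ is a smooth Riemannian manifold near each of its regular points, and that $\int\psi\dd\vol>0$. Then Theorems \ref{t:exp} and \ref{t:clt} hold without assumption (iv).
\end{corollary}

\subsection{Discussion of assumptions}

Assumption (iii) holds for every continuous density. The component $\mu'$ is included so that the setting of \cite{HLW} is covered. Indeed, let $\M$ be a smooth compact manifold and let $\mu$ have a continuous density on a neighbourhood of the cut locus of $x_0$. Take a continuous cut-off function $\chi$, supported in that neighbourhood and equal to $1$ near the cut locus, and put $\mu'=(1-\chi)\mu$. Then (iii) and (iv) hold. Thus Theorem \ref{t:clt} contains Theorem 2 of \cite{HLW}, and also its improvement for Fr\'echet means in \cite{QYY}.

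Assumption (iv) involves only hinges with vertex $x_0$, inside an arbitrarily small ball. By hinge comparison on both sides, it holds at a regular point which has a neighbourhood with curvature bounded above. In particular, it holds if the metric is Riemannian of class $C^{1,1}$ near $x_0$. Outside that ball nothing is required beyond (i), and geodesics from $x_0$ may cross creases or pass through regions in which singular points are dense. We do not claim that (iv) is necessary, but example (c) below shows that it cannot be deleted from Theorem \ref{t:exp}.

Assumptions (ii) and (v) are the usual uniqueness and non-degeneracy conditions. By \eqref{expansion}, $\Psi_\mu(x_0)$ is non-negative definite. If it is singular, the rate $\sqrt n$ can fail even on the circle \cite{HH}.

\subsection{The expression of $\Psi_\mu(x_0)$}

We assume (i) and (iv). If $\M$ has boundary, the objects in this subsection are formed in its double, with $\psi$ extended by zero. Operators on $\theta^\perp$, including the identity $I_\theta$ and any inverses, are extended by zero on $\theta$. The first lemma provides a substitute for Jacobi fields.

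\begin{lemma}\label{l:polar}
For almost every $\theta\in\Sigma$ there is a left-continuous family $\Gamma_s(\theta)$, $0<s\leq c(\theta)$, of non-negative symmetric operators on $\theta^\perp$ with the following properties. The operator $\Gamma_s(\theta)/\sinh^2s$ is non-increasing in $s$ and at most $I_\theta$. For all but countably many $s$,
\begin{equation}\label{Gamma}
\rho(\gamma_{\theta'}(s),\gamma_\theta(s))^2=\Gamma_s(\theta)[\theta'-\theta]+o(|\theta'-\theta|^2)
\end{equation}
as $\theta'\to\theta$ with $c(\theta')\geq s$. With $J(s,\theta)=(\det_{\theta^\perp}\Gamma_s(\theta))^{1/2}$, and for Borel $\zeta\geq0$,
\begin{equation}\label{polar}
\int_{\M}\zeta\dd\vol=\int_\Sigma\int_0^{c(\theta)}\zeta(\gamma_\theta(s))J(s,\theta)\dd s\dd\theta .
\end{equation}
\end{lemma}

\begin{lemma}\label{l:Lambda}
For $\vol$-almost every $y=\gamma_\theta(r)$, the limit in
\begin{equation}\label{Lambda}
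\Lambda(y)=\theta\otimes\theta+r\lim_{a\downarrow0}\Bigl\{a^{-1}I_\theta-\int_a^r\Gamma_s(\theta)^{-1}\dd s\Bigr\}
\end{equation}
exists, and
\begin{equation}\label{pointwise}
\rho(\exp u,y)^2=r^2-2\ip{u}{\log y}+\Lambda(y)[u]+o(|u|^2).
\end{equation}
\end{lemma}

On $Y_0$ we define $\Lambda$ by \eqref{pointwise}. Now let $\Sigma_2$ be the set of $\theta$ whose end point $z_\theta=\gamma_\theta(c(\theta))$ lies in $\Hc$. For such $\theta$, let $\theta^*$ be the initial direction of the other minimal geodesic to $z_\theta$, and $\alpha(\theta)$ the angle between the two geodesics at $z_\theta$. Put
\begin{equation}\label{Jmu}
J_\mu(x_0)=\int_{\Sigma_2}c(\theta)\,\frac{(\theta-\theta^*)\otimes(\theta-\theta^*)}{2-2\cos\alpha(\theta)}\,\psi(z_\theta)\,J(c(\theta),\theta)\dd\theta .
\end{equation}
The operator in Theorems \ref{t:exp} and \ref{t:clt} is
\begin{equation}\label{Psi}
\Psi_\mu(x_0)=\int_{\M}\Lambda\dd\mu-J_\mu(x_0).
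\end{equation}

For $z\in\Hc$, write $\theta_1,\theta_2\in\Sigma$ for the initial directions of the two geodesics, and $q_1,q_2\in\T_z$ for the unit vectors pointing back along them. In the smooth case, each of the two families of geodesics carries $J\dd\theta$ to $\sin(\alpha/2)\dd\vol_{m-1}$ on $\Hc$, so \eqref{Jmu} becomes
\begin{equation}\label{Jsmooth}
J_\mu(x_0)=\int_{\Hc}r\,\frac{(\theta_1-\theta_2)\otimes(\theta_1-\theta_2)}{|q_1-q_2|}\,\psi\dd\vol_{m-1}.
\end{equation}
This is the non-standard term of \cite{HLW}, in the form given in \cite{QYY}.

\subsection{Three examples}

$(a)$ \emph{Orbit spaces.} Let $\M=N/G$, where $G$ is a compact group of isometries of a compact connected Riemannian manifold $N$. This is an Alexandrov space \cite{BGP}. Its regular points are the principal orbits, and near these it is smooth. A continuous density on $N$ projects to a density on $\M$, obtained by integrating over orbits, which is bounded and is continuous on the regular set. Hence the CLT holds for every such density whose mean is unique and non-degenerate, with no restriction on the support. This applies to Kendall's shape spaces $S^{d(k-1)-1}/SO(d)$ of $k$ landmarks in $\mathbb R^d$.

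\vskip 6pt
$(b)$ \emph{Polyhedra and cones.} Corollary \ref{cor} also applies to the boundary of a convex polytope. There $\Gamma_s=s^2I_\theta$, so $\Lambda=I$ and $\Psi_\mu(x_0)=I-J_\mu(x_0)$. To see the effect of one vertex, let $\M$ be the unit ball about the apex of a flat two-dimensional cone of total angle $2\omega<2\pi$, and let $x_0$ be at distance $d$ from the apex. Then $\Hc$ is the opposite generator. At distance $s$ from the apex along it, unfolding gives $|\theta_1-\theta_2|=2s\sin\omega/r$ and $|q_1-q_2|=2d\sin\omega/r$. If $\boldsymbol n$ is a unit vector at $x_0$ orthogonal to its generator, \eqref{Jsmooth} yields
\[
J_\mu(x_0)=\frac{2\sin\omega}{d}\int_0^1s^2\psi(s)\dd s\;\boldsymbol n\otimes\boldsymbol n .
\]

\vskip 6pt
$(c)$ \emph{Failure of the expansion without (iv).} For small $\eps>0$, let $\M$ be the double of the convex set
\[
\{(x_1,x_2):|x_1|\leq10,\ \eps\max(x_1,0)^2\leq x_2\leq10\}.
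\]
Let $x_0$ be the origin, which is a regular point. On each sheet let $\mu$ have the same continuous density, rotationally symmetric about $(0,1)$ and supported within distance $1/2$ of that point.

We check that $x_0$ is the unique mean. Clearly $F_\mu(x)>F_\mu(x_0)$ if $|x|>4$. Let $|x|\leq4$, and let $y$ be a point of the support on the other sheet. A minimal geodesic from $x$ to $y$ crosses the seam at a point $w$ with $|x-w|+|w-y|\leq|x|+|y|$. So $w$ is on the lower edge, $\ip wy\leq\frac34|w||y|$, and therefore $|w|\leq8|x|$. With $\bar y=(y_1,-y_2)$ it follows that $\rho(x,y)\geq|x-\bar y|-128\eps|x|^2$. Hence $F_\mu(x)\geq F_\mu(x_0)+(1-C\eps)|x|^2$, and (i)--(iii) hold.

On the seam, however, $F_\mu(x)-F_\mu(x_0)=|x|^2-2x_2$. After division by $|x|^2$, this tends to $1$ as $x_1\uparrow0$ and to $1-2\eps$ as $x_1\downarrow0$. These two directions are opposite in $\T_{x_0}$, so \eqref{expansion} holds for no operator $\Psi_\mu(x_0)$.

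\section{Proof of Theorem 1}

\subsection{Geometric preliminaries}

We may assume that $\M$ has no boundary. Indeed, its double is an Alexandrov space without boundary, with the same curvature bound, which contains $\M$ isometrically \cite{Pe}. A minimal geodesic of the double from $x_0$ to a point of $\M$ stays in $\M$, since otherwise folding it would produce branching. Extend $\psi$ by zero. A point of $\Hc$ on $\partial\M$ has four minimal geodesics to the set consisting of $x_0$ and its mirror image. By Lemma \ref{l:lines}(a) below such points form a $\vol_{m-1}$-null set, so (iii) persists. Of (ii) we shall use only that $x_0$ is a local minimiser.

We use the following known facts. All geodesics have unit speed. At a regular point $y$, we write $q_P$ for the direction of some minimal geodesic from $y$ to $P$.

\vskip 4pt
(F1) \cite{BGP,AKP} Geodesics do not branch, angles are lower semi-continuous under convergence of hinges, and the first variation formula holds for the distance to a compact set. Along local geodesics, the second derivative of $\rho(P,\cdot)^2$ is bounded above. So is that of $\rho(P,\cdot)$, in terms of a lower bound for the distance to $P$. Hinge comparison gives
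\begin{equation}\label{hinge}
\rho(P,P')\leq|\rho(P,y)-\rho(P',y)|+\sinh(\rho(P,y))\,|q_P-q_{P'}|.
\end{equation}

(F2) \cite{OS,Be,Pt98} Almost every point is regular, and a Lipschitz function has a linear differential almost everywhere. If one interior point of a local geodesic is regular, then all are.

\vskip 4pt
(F3) \cite[Section 3]{Pt07}, \cite{AKP} There is a locally Lipschitz map $(s,\theta)\mapsto\Phi_s\theta$ from $[0,\infty)\times\Sigma$ to $\M$, the hyperbolic gradient exponential, with $\Phi_s\theta=\gamma_\theta(s)$ for $s\leq c(\theta)$. For each $Q$, the angle between the sides $s$ and $r(Q)$ of the hyperbolic triangle with third side $\rho(\Phi_s\theta,Q)$ is non-increasing in $s$.

\vskip 4pt
(F4) \cite[Theorem 1.6]{KLP}, \cite[Theorem 1.4]{BMS} Let $\Lc$ be the Liouville measure on unit tangent vectors, that is, $\vol$ times the uniform probability measure on each fibre. Almost every unit vector is $\sigma'(0)$ for a unique local geodesic $\sigma:\mathbb R\to\M$, and $\Lc$, regarded as a measure on these geodesics, is invariant under shifts of the parameter.

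\vskip 6pt
Define the excess $e(P,Q)=r(P)+\rho(P,Q)-r(Q)\geq0$. It is subadditive, and it is additive along a minimal geodesic. Put
\[
X_{s,b}(P,Q)=\frac{2\{\cosh\rho(P,Q)-\cosh(b-s)\}}{\sinh s\,\sinh b}.
\]
This equals $2-2\cos\angle$, where $\angle$ is the angle between the sides $s$ and $b$ of the comparison triangle. Let $s<b$, $P=\gamma_\theta(s)$ and $Q=\gamma_{\theta'}(b)$. Then (F3) gives
\begin{equation}\label{sandwich}
X_{b,b}(\Phi_b\theta,\Phi_b\theta')\leq X_{s,b}(P,Q)\leq X_{s,s}(\Phi_s\theta,\Phi_s\theta').
\end{equation}
For fixed $s<b$, and with $e=e(P,Q)$, Taylor's formula gives
\begin{equation}\label{Xe}
X_{s,b}(P,Q)=2(\coth s-\coth b)\,e\,(1+O(e)),
\end{equation}
where the $O(e)$ term is non-negative. In particular,
\begin{equation}\label{stay}
\rho(\Phi_b\theta,Q)^2\leq C_{s,b}\,e(P,Q).
\end{equation}

Let $W_s=\{\theta:c(\theta)\geq s\}$. Call $\theta$ \emph{good} if, for every rational $s\in(0,c(\theta))$, it is a density point of $W_s$ and there is a non-negative symmetric operator $g_s$ on $\theta^\perp$ with
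\begin{equation}\label{md}
X_{s,s}(\Phi_s\theta',\Phi_s\theta'')=g_s[\theta'-\theta'']+o(|\theta'-\theta|^2+|\theta''-\theta|^2).
\end{equation}
In Appendix A we show that almost every $\theta$ is good, that $g_s$ is non-increasing in $s$ and at most $I_\theta$, and that Lemma \ref{l:polar} holds with $\Gamma_s=\sinh^2s\,\lim_{s'\uparrow s}g_{s'}$.

\subsection{The expansion for a single observation}

Let $a>0$ be rational, with $2a<R_0$ and $\kappa a^2\leq3/4$. For $r(y)\geq a$ put $e_{\theta'}(y)=e(\gamma_{\theta'}(a),y)$. This is continuous in $(\theta',y)$, and it vanishes exactly when $\theta'$ is the initial direction of a minimal geodesic to $y$.

\begin{lemma}\label{l:tube}
For almost every $y=\gamma_\theta(r)$ with $r>a$, the operator $B_a(y)=\int_a^r\Gamma_s(\theta)^{-1}\dd s$ is finite and positive definite on $\theta^\perp$, and
\[
e_{\theta'}(y)=\tfrac12B_a(y)^{-1}[\theta'-\theta]+o(|\theta'-\theta|^2).
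\]
\end{lemma}

\begin{proof}
By \eqref{polar}, we may assume that $\theta$ is good and that $g_b$ is positive definite for some rational $b\in(r,c(\theta))$. Take $a=s_0<s_1<\cdots<s_k=r$, with $s_i$ rational for $i<k$. Write $\tau_i=\coth s_i-\coth s_{i+1}$, $g^i=g_{s_i}$ for $i<k$, and $g^k=g_b$. Let $p$ be the projection of $\theta'-\theta$ onto $\theta^\perp$. For positive definite $A_i$,
\begin{equation}\label{series}
\min\Bigl\{\sum_{i<k}\frac{A_i[p_i-p_{i+1}]}{2\tau_i}:p_0=p,\ p_k=0\Bigr\}
=\tfrac12\Bigl(\sum_{i<k}\tau_iA_i^{-1}\Bigr)^{-1}[p].
\end{equation}

For the upper bound, let $(p_i)$ attain this minimum for $A_i=g^i$. Put $\theta_0=\theta'$ and $\theta_k=\theta$. As $\theta$ is a density point of $W_b$, for $0<i<k$ there are $\theta_i\in W_b$ with $\theta_i-\theta=p_i+o(|p|)$. With $P_i=\gamma_{\theta_i}(s_i)$, relations \eqref{sandwich}, \eqref{Xe} and \eqref{md} give
\[
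e_{\theta'}(y)\leq\sum_{i<k}e(P_i,P_{i+1})\leq\tfrac12\Bigl(\sum_{i<k}\tau_i(g^i)^{-1}\Bigr)^{-1}[p]+o(|p|^2).
\]

For the lower bound, let $P_0=\gamma_{\theta'}(a)$ and $P_k=y$. For $0<i<k$, let $P_i=\gamma_{\theta_i}(s_i)$ be the first point with $r=s_i$ on a minimal geodesic from $P_0$ to $y$. The minimal geodesic from $x_0$ to $y$ is unique, so $\theta_i\to\theta$ as $\theta'\to\theta$. The left inequality in \eqref{sandwich} gives
\[
e_{\theta'}(y)=\sum_{i<k}e(P_i,P_{i+1})\geq\sum_{i<k}\frac{g^{i+1}[\theta_i-\theta_{i+1}]}{2\tau_i}-o\bigl(\max_i|\theta_i-\theta|^2\bigr).
\]
In the last summand we have first used $X_{s_{k-1},r}(P_{k-1},y)\geq X_{s_{k-1},b}(P_{k-1},\gamma_\theta(b))$, which follows from (F3). The forms $g^i$ are positive definite and $\theta_k=\theta$, so the error is negligible relative to the sum. The sum is bounded below by \eqref{series} with $A_i=g^{i+1}$.

As the mesh tends to zero, both $\sum\tau_i(g^i)^{-1}$ and $\sum\tau_i(g^{i+1})^{-1}$ converge to $B_a(y)$, because $g_s^{-1}$ is monotone and bounded on $[a,b]$.
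\end{proof}

For $u\in\T_{x_0}$ write $t=|u|$. For $r(y)\geq a$ define
\begin{equation}\label{ru}
r_u(y)=\min_{\theta'\in\Sigma}\{a+\rho(\gamma_{\theta'}(a),y)-\ip u{\theta'}\}.
\end{equation}
If also $y=\gamma_\theta(r)\notin\Cc$, define
\begin{equation}\label{D}
D(u,y)=r(y)-\ip u\theta-r_u(y)=\max_{\theta'\in\Sigma}\{\ip u{\theta'-\theta}-e_{\theta'}(y)\}.
\end{equation}
Thus $D$ measures the gain from changing the initial direction when the base point moves by $u$. By Lemma \ref{l:tube}, for almost every $y$ the maximisers tend to $\theta$ as $u\to0$, and
\begin{equation}\label{Dpoint}
D(u,y)=\tfrac12B_a(y)[u]+o(t^2).
\end{equation}

\begin{proof}[Proof of Lemma \ref{l:Lambda}]
For $t\leq a/2$, condition \eqref{bc} gives
\[
\rho(\exp u,\gamma_{\theta'}(a))=a-\ip u{\theta'}+\frac{t^2-\ip u{\theta'}^2}{2a}+O(at^2)+O(t^3/a^2),
\]
with constants independent of $a$ and $\theta'$. Every path from $\exp u$ to $y$ meets the sphere $\{r=a\}$. Hence, for fixed $a$ and uniformly on $\{r\geq a\}$,
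\begin{equation}\label{uniform}
\rho(\exp u,y)=r_u(y)+O(t^2).
\end{equation}
For almost every $y$, the crossing point of a minimal path tends to $\gamma_\theta(a)$, and \eqref{Dpoint} gives
\[
\rho(\exp u,y)-r+\ip u\theta=\tfrac12\{a^{-1}I_\theta-B_a(y)\}[u]+O(at^2)+o(t^2).
\]
The left side does not depend on $a$. So $a^{-1}I_\theta-B_a(y)$ converges as $a\downarrow0$ through the rationals, and hence through the reals by continuity. If $A$ is its limit, the left side equals $\frac12A[u]+o(t^2)$. Squaring the resulting expansion of $\rho(\exp u,y)$ proves \eqref{pointwise}.
\end{proof}

\subsection{Averaging over geodesics}

From now on $a$ is fixed, and constants $C$ may depend on $\M$, $x_0$, $a$ and $\sup\psi$. Let $f=r$ on $\{r\geq a\}$ and $f=(r^2+a^2)/(2a)$ on $\{r\leq a\}$. This is an increasing concave Lipschitz function of $r^2$. By (F1) there is $\lambda>0$ such that, for every local geodesic $\sigma$,
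\[
\nu_\sigma=\lambda\dd\tau-(f\circ\sigma)''
\]
is a non-negative measure on $\mathbb R$. Since $f$ is $1$-Lipschitz, $\nu_\sigma([0,1])\leq\lambda+2$. By shift invariance there is a finite measure $\nu$ on $\M$ such that
\begin{equation}\label{campbell}
m\int\!\!\int k(\tau)\,\zeta(\sigma(\tau))\dd\nu_\sigma(\tau)\dd\Lc(\sigma)=\int k\dd\tau\int\zeta\dd\nu
\end{equation}
for all Borel $k,\zeta\geq0$. The next lemma is a polar formula for the Laplacian of $f$; formulae of this kind were obtained in greater generality by Cavalletti and Mondino \cite{CM}.

\begin{lemma}\label{l:nu}
(a) For $\nu$-almost every $z$ with $r(z)>a$, we have $z=\gamma_\theta(s)$ with $\theta$ good, $s\leq c(\theta)$ and $J(s,\theta)>0$.

(b) On $\Cc$, the measure $\nu$ coincides with the image of $J(c(\theta),\theta)\dd\theta$ under $\theta\mapsto z_\theta$.
\end{lemma}

\begin{proof}
In \eqref{campbell} take $\zeta$ Lipschitz, and $k$ smooth with compact support and integral $1$. Integrate by parts in $\tau$. The term containing $k'$ vanishes by shift invariance, and (F2) gives
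\[
\int\zeta\dd\nu=m\lambda\int\zeta\dd\vol+\int\ip{\nabla\zeta}{\nabla f}\dd\vol .
\]
Put $j_\theta(s)=\min(s/a,1)J(s,\theta)$ for $s\leq c(\theta)$, and $j_\theta(s)=0$ for larger $s$. By Lemma \ref{l:polar}, these functions are left-continuous and have uniformly bounded variation. By \eqref{polar} and another integration by parts, the last integral equals
\[
\int_\Sigma\int_0^\infty\partial_s\{\zeta(\Phi_s\theta)\}\,j_\theta(s)\dd s\dd\theta
=-\int_\Sigma\int\zeta(\Phi_s\theta)\dd j_\theta(s)\dd\theta .
\]
The set $\{s>0:j_\theta(s)=0\}$ is a half-line, and by left continuity $\dd j_\theta$ vanishes on it. With \eqref{polar}, this proves (a). A point of $\Cc$ can equal $\gamma_\theta(s)$ only when $s=c(\theta)$, and there $-\dd j_\theta$ has mass $J(c(\theta),\theta)$. This proves (b).
\end{proof}

The following two lemmas are proved in Appendix B. Part (a) of the second is an analogue of a familiar property of the singular sets of convex functions \cite{AAC}; see also \cite{OS}.

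\begin{lemma}\label{l:angles}
Let regular points $y_n$ converge to a regular point $z$. Along a subsequence, the spaces $\T_{y_n}$ can be identified with $\T_z$ by linear isometries so that, whenever minimal geodesics from $y_n$ converge to a non-constant minimal geodesic from $z$, their initial directions converge to its initial direction.
\end{lemma}

\begin{lemma}\label{l:lines}
(a) Let $A\subset\M$ be finite and $k\in\{1,2\}$. The set of regular points with at least $k+1$ minimal geodesics to $A$ is a countable union of sets of finite $\vol_{m-k}$ measure.

(b) For $\Lc$-almost every $\sigma$, the set $\sigma^{-1}(\Cc)$ is countable and contains neither $0$ nor $1$, and every point of $\Cc$ on $\sigma$ belongs to $\Hc$ and is a continuity point of $\psi$.
\end{lemma}

For $h>0$ put
\[
S_h(\sigma)=\int(h-|\tau|)_+\dd\nu_\sigma(\tau)=2f(\sigma(0))-f(\sigma(h))-f(\sigma(-h))+\lambda h^2,
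\]
and let $\bar S_h(y)$ be its average over the geodesics with $\sigma(0)=y$. By \eqref{campbell},
\begin{equation}\label{Sint}
\int S_h\dd\Lc=\int\bar S_h\dd\vol=h^2\nu(\M)/m .
\end{equation}
Let $y=\sigma(0)$ be regular, with $r(y)\geq2a$, and let $w=\sigma'(0)$. Let $P$ and $P'$ be at distance at least $d$ from $y$. Since $r\leq r(P)+\rho(P,\cdot)$, fact (F1) gives, for small $h$,
\[
r(\sigma(\pm h))\leq r(y)+e(P,y)\mp h\ip{q_P}w+C_dh^2 .
\]
Using $P$ for one sign and $P'$ for the other, in both orders, we obtain
\begin{equation}\label{second}
h\,|\ip{q_P-q_{P'}}w|\leq e(P,y)+e(P',y)+S_h(\sigma)+C_dh^2 .
\end{equation}

\subsection{The integrated expansion}

Put $\varphi=r\psi1_{\{r\geq2a\}}$. Limits as $t\to0$ are taken along an arbitrary sequence $u\to0$ for which $u/t$ converges to some $v\in\Sigma$.

\begin{proposition}\label{p:main}
The function $B_a\varphi$ is integrable, and
\[
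\frac1{t^2}\int D(u,\cdot)\,\varphi\dd\vol\;\to\;\frac12\int B_a[v]\,\varphi\dd\vol+\frac12\int_{\Hc}\frac{\ip v{\theta_1-\theta_2}^2}{|q_1-q_2|^2}\,\varphi\dd\nu .
\]
\end{proposition}

\begin{proof}
For $y=\gamma_\theta(r)\notin\Cc$ with $r\geq2a$, choose measurably a maximiser $\theta'$ in \eqref{D}, and put $\delta=|\theta'-\theta|$. Let $q$ and $q'$ be directions at $y$ of minimal geodesics to $\gamma_\theta(a)$ and $\gamma_{\theta'}(a)$. From \eqref{D},
\begin{equation}\label{gap}
0\leq D\leq t\delta,\qquad e_{\theta'}(y)\leq t\delta .
\end{equation}
By \eqref{bc} and \eqref{hinge}, $a\delta/2\leq t\delta+C|q-q'|$. So there is a constant $C_0$ such that, for small $t$,
\begin{equation}\label{twist}
\delta\leq C_0|q-q'| .
\end{equation}
In the same way, $|\theta_1-\theta_2|\leq C_0|q_1-q_2|$ on $\Hc$. After a preliminary bound, we show that only two ranges of $\delta$ contribute: $\delta$ of order $t$, and $\delta$ of order $1$.

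\vskip 8pt
\noindent\textbf{Step 1}. \textit{A bound for $\delta$.}

\vskip 4pt
Put $h=4C_0t$. Call $\sigma$ \emph{transversal} if $|\ip{q-q'}{\sigma'(0)}|\geq|q-q'|/2$, where $q$ and $q'$ are taken at $y=\sigma(0)$. In each fibre, the transversal directions have probability at least a positive constant depending only on $m$. For transversal $\sigma$, relations \eqref{second}, \eqref{gap} and \eqref{twist} give $2t\delta\leq t\delta+S_h(\sigma)+C_1t^2$. That is,
\begin{equation}\label{dom}
t\delta\leq S_h(\sigma)+C_1t^2 .
\end{equation}
Integrating over transversal geodesics and using \eqref{Sint}, we get $\int D\varphi\dd\vol\leq Ct^2$. Since $v$ is arbitrary, \eqref{Dpoint} and Fatou's lemma show that $B_a\varphi$ is integrable.

\vskip 8pt
\noindent\textbf{Step 2}. \textit{Intermediate values of $\delta$ are negligible.}

\vskip 4pt
For $L,\eta>0$ let $Y=\{y:r(y)\geq2a,\ Lt<\delta<\eta\}$. We show that
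\begin{equation}\label{middle}
\lim_{\eta\downarrow0}\ \lim_{L\to\infty}\ \limsup_{t\to0}\ \frac1t\int_Y\delta\dd\vol=0 .
\end{equation}
Fix a small $\eps>0$. For rational $b>a$ and $k\in\mathbb N$, let $K(b,k)$ be the set of points $\gamma_\vartheta(s)$ such that $b+1/k\leq s\leq c(\vartheta)$ and
\begin{equation}\label{Kdef}
\rho(\Phi_b\vartheta',\Phi_b\vartheta)\geq\eps^{-1}(s-b)\,|\vartheta'-\vartheta|\qquad\text{whenever }|\vartheta'-\vartheta|<1/k .
\end{equation}
These sets are compact, as $c$ is upper semi-continuous. If $\vartheta$ is good and $J(s,\vartheta)>0$, the operators $g_b$, $b<s$, are uniformly positive definite. Then \eqref{md} gives \eqref{Kdef} if $b$ is chosen close enough to $s$ and then $k$ large enough. By Lemma \ref{l:nu}(a), the sets $K(b,k)$ therefore cover $\nu$-almost all of $\{r>a\}$. So there is a partition
\[
\{r>a\}=\Cc\cup K\cup N,\qquad\nu(N)<\eps,
\]
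in which $K$ is a finite union of compact subsets of sets $K(b,k)\setminus\Cc$. Constants $C_K$ may depend on this choice and on $\eps$. Constants $C$ do not.

\vskip 4pt
\noindent\textit{Claim.} If $L$ is large enough and $t$ small enough, if $y=\sigma(0)\in Y$, and if $\sigma([-h,h])$ meets $K$, then
\begin{equation}\label{claim}
t\delta\leq C\eps\{S_{2h}(\sigma)+\bar S_h(y)\}.
\end{equation}

To prove this, let $z=\sigma(\tau_0)\in K$ with $|\tau_0|\leq h$, and let $b,k$ be the indices of a compact piece containing $z$. Write $z=\gamma_\vartheta(s)$ and $\ell=s-b\geq1/k$. Both $e_\theta(z)$ and $e_{\theta'}(z)$ are $O(t)$. Points of the compact set $K$ have unique minimal geodesics to $x_0$. Hence, for small $t$ and uniformly in $z$, both $\theta$ and $\theta'$ are within $1/k$ of $\vartheta$. One of them, which we call $\vartheta'$, satisfies $|\vartheta'-\vartheta|\geq\delta/2$. It also satisfies $e_{\vartheta'}(y)\leq t\delta$.

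Let $P$ be a point with $r(P)=b$ on a minimal geodesic from $\gamma_{\vartheta'}(a)$ to $y$, and let $P'=\gamma_\vartheta(b)$. By additivity of the excess, $e_{\vartheta'}(P)$ and $e(P,y)$ are both at most $t\delta$. So \eqref{stay} and \eqref{Kdef} give
\[
\rho(P,P')\geq\frac{\ell\delta}{2\eps}-C_K\sqrt{t\delta}.
\]
The distances from $y$ to $P$ and to $P'$ are $\ell+O(t)$, so \eqref{hinge} gives $\rho(P,P')\leq Ct+C\ell|q_P-q_{P'}|$. Since $t<\delta/L$, for large $L$ we conclude that
\begin{equation}\label{gain}
\delta\leq C\eps\,|q_P-q_{P'}| .
\end{equation}

Next we bound $e(P',y)$. The function $b+\rho(P',\sigma(\tau))$ lies above $r(\sigma(\tau))$, agrees with it at $\tau_0$, and has second derivative at most $C_K$ on $[-2h,2h]$. Comparing its values at $0$, $\tau_0$ and $2\tau_0$, we find
\[
e(P',y)\leq2r(z)-r(y)-r(\sigma(2\tau_0))+C_Kt^2\leq S_{2h}(\sigma)+C_Kt^2 .
\]
The second inequality holds because $(|\tau_0|-|\tau-\tau_0|)_+\leq(2h-|\tau|)_+$. Now keep $P$ and $P'$ fixed, and average \eqref{second} over all directions at $y$. This gives
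\[
h\,|q_P-q_{P'}|\leq C\{t\delta+S_{2h}(\sigma)+\bar S_h(y)\}+C_Kt^2 .
\]
Insert this in \eqref{gain}. For $\eps$ small and $L$ large, the terms $C\eps t\delta$ and $C_Kt^2$ can be absorbed into the left side. This proves the claim.

\vskip 4pt
Suppose instead that $\sigma$ is transversal, that $\sigma(0)\in Y$, and that $\sigma([-h,h])$ misses $K$. If $L\geq2C_1$, then \eqref{dom} gives $t\delta\leq2S_h(\sigma)$. Also $\delta<\eta$, and $\nu_\sigma$ is purely atomic on $\sigma^{-1}(\Cc)$ by Lemma \ref{l:lines}(b). Therefore
\begin{equation}\label{miss}
t\delta\leq2\int(h-|\tau|)_+1_N(\sigma(\tau))\dd\nu_\sigma(\tau)+\sum_{|\tau|<h}\min(2h\,\nu_\sigma\{\tau\},\,t\eta).
\end{equation}
Integrate \eqref{claim} and \eqref{miss} over transversal geodesics with $\sigma(0)\in Y$. By \eqref{campbell}, \eqref{Sint} and shift invariance,
\[
\frac1t\int_Y\delta\dd\vol\leq C\eps+C\int\sum_{\tau\in[0,1]}\min(\nu_\sigma\{\tau\},\eta)\dd\Lc(\sigma).
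\]
The last integral does not depend on $\eps$, and it tends to zero with $\eta$ by dominated convergence. This proves \eqref{middle}.

\vskip 8pt
\noindent\textbf{Step 3}. \textit{Large values of $\delta$ produce the non-standard term.}

\vskip 4pt
Fix $\eta\in(0,1)$ and a continuous function $\beta:[0,2]\to[0,1]$ which vanishes on $[0,\eta/2]$ and equals $1$ on $[\eta,2]$. On $\Hc$ define the bounded function
\[
\chi=\tfrac12\,\beta(|\theta_1-\theta_2|)\,\varphi\,\frac{\ip v{\theta_1-\theta_2}^2}{|q_1-q_2|^2}.
\]
We show that
\begin{equation}\label{large}
t^{-2}\int D\beta(\delta)\varphi\dd\vol\to\int_{\Hc}\chi\dd\nu .
\end{equation}
Let $U=(r_u-r)\circ\sigma$. Where $r\circ\sigma>3a/2$, both $r_u\circ\sigma$ and $r\circ\sigma$ are $1$-Lipschitz with second derivative at most $C$, and $|U|\leq t$. By first variation, $U'=\ip{q-q'}{\sigma'}$ for almost every $\tau$ with $r(\sigma(\tau))\geq2a$. The average of $\ip{q-q'}w^2$ over unit vectors $w$ is $|q-q'|^2/m$. Hence, by (F4), the left side of \eqref{large} equals $m\int I_\sigma\dd\Lc$, where
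\[
I_\sigma=\frac1{t^2}\int_0^1\frac{D\beta(\delta)\varphi}{|q-q'|^2}(\sigma(\tau))\;U'(\tau)^2\dd\tau
\]
and the integrand is taken to be zero where $\beta(\delta)\varphi=0$. By \eqref{gap} and \eqref{twist}, the integrand, including the factor $t^{-2}$, is at most $C_\eta U'^2/t$. On an interval $[\tau_1,\tau_2]$ where $r\circ\sigma>3a/2$, integration by parts gives
\begin{equation}\label{interp}
\frac1t\int_{\tau_1}^{\tau_2}U'^2\dd\tau\leq|U'(\tau_1+)|+|U'(\tau_2-)|+|U''|((\tau_1,\tau_2)).
\end{equation}
Splitting $[0,1]$ into intervals of length less than $a/2$, we see that $I_\sigma\leq C_\eta$. By dominated convergence and \eqref{campbell}, it is enough to prove that
\begin{equation}\label{line}
I_\sigma\to\sum_{\tau\in[0,1],\ \sigma(\tau)\in\Hc}\chi(\sigma(\tau))\,\nu_\sigma\{\tau\}
\end{equation}
for every $\sigma$ which consists of regular points and satisfies Lemma \ref{l:lines}(b).

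Let $E$ be the set of $\tau\in[0,1]$ such that $\sigma(\tau)$ has two minimal geodesics from $x_0$ with initial directions at least $\eta/2$ apart. This is a countable compact subset of $(0,1)$. By \eqref{gap} and compactness, the integrand of $I_\sigma$ eventually vanishes outside any given neighbourhood of $E$.

First let $\tau_0\in E$ be an atom of $\nu_\sigma$, and put $z=\sigma(\tau_0)$. By first variation,
\[
k:=\nu_\sigma\{\tau_0\}=|\ip{q_1-q_2}{\sigma'(\tau_0)}|>0 .
\]
Choose disjoint closed neighbourhoods $V_i$ of $\theta_i$ with diameter less than $\eta/2$, and put $r^{(i)}=\min_{\vartheta\in V_i}\{a+\rho(\gamma_\vartheta(a),\cdot)\}$. Then
\begin{equation}\label{branch}
r^{(i)}(\sigma(\tau))=r(z)-(\tau-\tau_0)\ip{q_i}{\sigma'(\tau_0)}+o(|\tau-\tau_0|).
\end{equation}
For $y$ near $z$ and $t$ small, $\theta$ and $\theta'$ lie in $V_1\cup V_2$. If $\beta(\delta)>0$ they lie in different sets, and so $|r^{(1)}(y)-r^{(2)}(y)|\leq2t$. By \eqref{branch}, in a fixed neighbourhood of $\tau_0$ the integrand therefore vanishes unless $|\tau-\tau_0|\leq4t/k$. The same argument shows that $\tau_0$ is isolated in $E$.

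Put $\tau=\tau_0+t\omega$ with $0<|\omega|\leq4/k$. Minimisers over $V_i$, both in $r^{(i)}$ and in \eqref{ru}, tend to $\theta_i$. Hence $r_u=\min_i\{r^{(i)}-t\ip v{\theta_i}\}+o(t)$ at $\sigma(\tau)$. On the side of $\tau_0$ where $r^{(1)}<r^{(2)}$, it follows that
\[
D/t\to\bigl(\ip v{\theta_2-\theta_1}-k|\omega|\bigr)_+ ,
\]
and on the other side the indices are exchanged. Where this limit is positive, the pair $\{\theta,\theta'\}$ tends to $\{\theta_1,\theta_2\}$. There, Lemma \ref{l:angles} gives $|q-q'|\to|q_1-q_2|$ and $|\ip{q-q'}{\sigma'}|\to k$. The limit of $D/t$ has integral $\ip v{\theta_1-\theta_2}^2/(2k)$ in $\omega$, and $\varphi$ is continuous at $z$. By bounded convergence in $\omega$, the neighbourhood of $\tau_0$ contributes $\chi(z)k$ to the limit of $I_\sigma$.

Now let $\eps>0$. Remove finitely many atoms from $E$, so that the remainder $E'$ has $\nu_\sigma(E')<\eps$. The atoms are isolated, so $E'$ is compact. Cover $E'$ by finitely many disjoint open intervals on which $r\circ\sigma>3a/2$, whose end points are not atoms, and whose total length and total $\nu_\sigma$-measure are less than $2\eps$. The uniformly semi-concave functions $r_u\circ\sigma$ converge to $r\circ\sigma$, so their one-sided derivatives converge at these end points. A function $g$ with $g''\leq C$ satisfies
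\[
|g''|((\tau_1,\tau_2))\leq g'(\tau_1+)-g'(\tau_2-)+2C(\tau_2-\tau_1).
\]
Thus, by \eqref{interp}, these intervals contribute at most $C_\eta\eps$ in the limit. Letting $\eps\downarrow0$ proves \eqref{line}, and hence \eqref{large}.

\vskip 8pt
\noindent\textbf{Step 4}. \textit{Combining the three ranges.}

\vskip 4pt
On $\{\delta\leq Lt\}$ we have $D/t^2\leq L$, and $\delta\to0$ almost everywhere. By \eqref{Dpoint}, Fatou's lemma applied in both directions, \eqref{gap} and \eqref{middle}, every limit point of $t^{-2}\int D(1-\beta(\delta))\varphi\dd\vol$ is equal to $\frac12\int B_a[v]\varphi\dd\vol$ up to an error which tends to zero with $\eta$. Add \eqref{large} and let $\eta\downarrow0$. Since $\beta(|\theta_1-\theta_2|)\to1$ on $\Hc$, the proposition follows by bounded convergence.
\end{proof}

\noindent\textit{Proof of Theorem} 1. Put
\[
Q_u(y)=t^{-2}\{\rho(\exp u,y)^2-r(y)^2+2\ip u{\log y}\}.
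\]
The function $Q_u+2rt^{-2}D\,1_{\{r\geq2a\}}$ is uniformly bounded off the null set $\Cc$. This follows from \eqref{bc} where $r<2a$, and from \eqref{uniform} elsewhere. By Lemma \ref{l:Lambda} and \eqref{Dpoint}, it converges almost everywhere to $\Lambda[v]+rB_a[v]1_{\{r\geq2a\}}$. Proposition \ref{p:main} now shows that $\Lambda\psi$ is integrable and that
\[
\int Q_u\psi\dd\vol\to\int\Lambda[v]\psi\dd\vol-\int_{\Hc}r\,\frac{\ip v{\theta_1-\theta_2}^2}{|q_1-q_2|^2}\,\psi\dd\nu .
\]
The last integrand is bounded. By Lemma \ref{l:nu}(b), and because $|q_1-q_2|^2=2-2\cos\alpha$, its integral is $J_\mu(x_0)[v]$. By (iii), $Q_u\to\Lambda[v]$ uniformly on $Y_0$. The sequence $u\to0$ was arbitrary, so
\[
F_\mu(\exp u)=F_\mu(x_0)-2\Bigl\langle u,\int\log y\dd\mu(y)\Bigr\rangle+\Psi_\mu(x_0)[u]+o(|u|^2).
\]
The linear term vanishes because $x_0$ is a minimiser. \hfill$\square$

\section{Proof of Proposition 1 and Theorem 2}

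\subsection{Proof of Proposition 1}

Here $\Sigma$ denotes the space of directions at $x_0$, and $\theta(y)$ is a measurable choice of direction towards $y$. Minimality and first variation give
\[
\int r(y)\cos\angle(w,\theta(y))\dd\mu(y)\leq0
\]
for every geodesic direction $w$, and so by density for every $w\in\Sigma$.

Fix $\theta$. By the Bishop--Gromov inequality, the image of $\vol_{m-1}$ under $w\mapsto\angle(w,\theta)$ has density $p(s)\sin^{m-2}s$ on $[0,\pi]$, with $p$ non-increasing and $p(0+)>0$. Hence $\int_\Sigma\cos\angle(w,\theta)\dd\vol_{m-1}(w)\geq0$, and the inequality is strict unless $\theta$ has an opposite direction.

Integrating the displayed inequality over $w$, we see that $\theta(y)$ has an opposite for $\mu$-almost every $y\neq x_0$. By the splitting theorem, vectors with an opposite form the Euclidean factor of $\T_{x_0}$. The exponential map is Lipschitz on its domain and $\mu$ is not singular, so this factor has dimension $m$. \hfill$\square$

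\subsection{Proof of Theorem 2}

We follow the route used for manifolds by Pal \cite{Pal} and Qiu et al.\ \cite{QYY}. It rests on Theorem 5.23 of van der Vaart \cite{vdV}, which states the following. Suppose that losses $l_u(y)$, for $u$ in a neighbourhood of $0$ in $\mathbb R^m$, are Lipschitz in $u$ with a square integrable constant, and are differentiable at $0$ with gradient $\dot l(y)$ for $\mu$-almost every $y$. Suppose that $\int l_u\dd\mu$ has a minimum at $0$, and a second-order expansion there with non-singular Hessian $V$. If $\hat u_n\to0$ in probability and $\hat u_n$ minimises the empirical risk up to $o_p(1/n)$, then $\sqrt n\,\hat u_n=-V^{-1}n^{-1/2}\sum_i\dot l(\xi_i)+o_p(1)$.

Take $l_u(y)=\rho(\exp u,y)^2$ for $|u|<R_0$. These losses are Lipschitz in $u$, uniformly in $y$. By Lemma \ref{l:Lambda} and (iii), $\dot l(y)=-2\log y$ for $\mu$-almost every $y$. Theorem \ref{t:exp} gives the expansion, with $V=2\Psi_\mu(x_0)$.

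The empirical Fr\'echet functions are uniformly Lipschitz on the compact space $\M$, so they converge uniformly to $F_\mu$ almost surely. By (ii), $\hat\xi_n\to x_0$ almost surely. Hence, with probability tending to one, $\hat u_n=\log\hat\xi_n$ lies in the ball $\{|u|<R_0\}$ and minimises the empirical risk there. This gives the first assertion. The second follows from the classical CLT, since the vectors $\log\xi_i$ are bounded and centred. \hfill$\square$

\section*{Appendix A: Proof of Lemma 1}

We use two results of Kirchheim \cite{Ki}. A Lipschitz map $\phi$ from a Euclidean domain into a metric space has, at almost every $x$, a metric differential. This is a semi-norm $N$ such that
\[
\rho(\phi(x'),\phi(x''))=N(x'-x'')+o(|x'-x|+|x''-x|).
\]
Moreover, the area formula holds with the Jacobian of $N$. When the target is $\M$, the four-point comparison passes to the rescaled limit. So the quotient of $N$ by its kernel is a normed space of non-negative curvature, and $N^2$ is a quadratic form.

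Applying this to $\Phi_s$ for rational $s$, together with the Lebesgue density theorem, shows that almost every $\theta$ is good. Fix a good $\theta$. For rational $s<b<c(\theta)$, apply \eqref{sandwich} to $\theta$ and $\theta'\in W_b$. As $\theta$ is a density point of $W_b$, this gives $g_b\leq g_s$. Hinge comparison at $x_0$ gives $g_s\leq I_\theta$ in the same way.

Put $\Gamma_s=\sinh^2s\,\lim_{s'\uparrow s}g_{s'}$. Let $s'<s<b<c(\theta)$ with $s'$ and $b$ rational, and let $\theta'\in W_s$. By \eqref{sandwich}, $X_{s,s}(\gamma_{\theta'}(s),\gamma_\theta(s))$ lies between $X_{b,b}(\Phi_b\theta',\Phi_b\theta)$ and $X_{s',s'}(\Phi_{s'}\theta',\Phi_{s'}\theta)$. This proves \eqref{Gamma} at every $s<c(\theta)$ at which the left and right limits of the monotone family $g$ agree.

Finally, $\Phi$ is injective on $\Omega=\{(s,\theta):0<s<c(\theta)\}$. Its image has full measure, because the graph of $c$ is null and $\Phi$ is locally Lipschitz. At almost every point of $\Omega$, the metric differential $N$ of $\Phi$ satisfies $N(\partial_s)=1$, and $N^2=\Gamma_s[\,\cdot\,]$ on $\theta^\perp$. Since $r\circ\Phi=s$ on $\Omega$ and $r$ is $1$-Lipschitz, at density points of $\Omega$ we have $N(\partial_s+p)\geq1$ for all $p\in\theta^\perp$. So $\partial_s$ is orthogonal to $\theta^\perp$ and the Jacobian is $J(s,\theta)$. The area formula gives \eqref{polar}. \hfill$\square$

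\section*{Appendix B: Proof of Lemmas 5 and 6}

\noindent\textit{Proof of Lemma} \ref{l:angles}. Choose points $P_j$, each joined to $z$ by a unique minimal geodesic, whose directions $w_j$ are dense in the unit sphere of $\T_z$. Identify each $\T_{y_n}$ with $\T_z$ by an arbitrary linear isometry. Pass to a subsequence along which, for each $j$, a direction from $y_n$ to $P_j$ converges to some $w_j'$. By lower semi-continuity, $\angle(w_i',w_j')\geq\angle(w_i,w_j)$. Also
\[
\angle(w_i',w_j')\leq2\pi-\angle(w_i',w_l')-\angle(w_j',w_l')\leq2\pi-\angle(w_i,w_l)-\angle(w_j,w_l),
\]
and letting $w_l\to-w_i$ gives the reverse inequality. So $w_j\mapsto w_j'$ extends to an orthogonal map, and after changing the identifications we may assume that $w_j'=w_j$.

Suppose that minimal geodesics from $y_n$ converge to one with direction $w$, and let $w'$ be a limit point of their directions. Then $\angle(w',w_j)\geq\angle(w,w_j)$ for all $j$. Letting $w_j\to w'$ gives $w'=w$. \hfill$\square$

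\vskip 8pt
\noindent\textit{Proof of Lemma} \ref{l:lines}. (a) Consider tuples consisting of a regular point $z\notin A$ and $k+1$ distinct minimal geodesics from $z$ to $A$. They form a separable metric space under uniform convergence. It suffices to show that each tuple has a neighbourhood whose set of base points is bi-Lipschitz equivalent to a bounded subset of $\mathbb R^{m-k}$.

The directions $q_0,\ldots,q_k$ of a given tuple are distinct unit vectors. As $k\leq2$, the vectors $q_i-q_0$, $1\leq i\leq k$, are linearly independent. Complete them to a basis of $\T_z$ by directions $q_{P_1},\ldots,q_{P_{m-k}}$, where each $P_l$ has a unique minimal geodesic from $z$. We claim that the map $y\mapsto(\rho(P_l,y))_l$ is bi-Lipschitz on the base points of all sufficiently close tuples.

If not, there are two sequences of tuples converging to the given one, with base points $y_n\neq y_n'$, such that
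\[
\rho(P_l,y_n')-\rho(P_l,y_n)=o(d_n)\quad\text{for all }l,\qquad d_n=\rho(y_n,y_n').
\]
Apply Lemma \ref{l:angles} to both sequences. We may assume that the directions from $y_n$ to $y_n'$ and from $y_n'$ to $y_n$ converge to unit vectors $w$ and $w'$. If $P$ has a unique minimal geodesic from $z$, then by (F1) all limit points of $\{\rho(P,y_n')-\rho(P,y_n)\}/d_n$ are at least $\ip{q_P}{w'}$ and at most $-\ip{q_P}w$. Such directions $q_P$ are dense, so $w'=-w$ and the quotient converges to $-\ip{q_P}w$. In particular, $w$ is orthogonal to every $q_{P_l}$.

The same two inequalities, applied along the $i$th geodesics of the tuples, show that $\{\rho(A,y_n')-\rho(A,y_n)\}/d_n\to-\ip{q_i}w$ for each $i$. So $w$ is also orthogonal to every $q_i-q_0$. Hence $w=0$, a contradiction.

\vskip 4pt
(b) Let $\vol_{m-1}(Z)<\infty$ and $0<\eps<1$. Cover $Z$ by balls $B(z_i,\eps_i)$ with $\eps_i<\eps$ and $\sum\eps_i^{m-1}\leq C\vol_{m-1}(Z)+\eps$. Put
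\[
n_\eps(\sigma)=\sum_i\frac1{2\eps_i}\int_{-1}^21_{B(z_i,2\eps_i)}(\sigma(\tau))\dd\tau .
\]
If $\sigma$ visits $Z$ at $p$ times in $[0,1]$ which are more than $2\eps$ apart, then $n_\eps(\sigma)\geq p$. By (F4) and the Bishop inequality, $\int n_\eps\dd\Lc\leq C\sum\eps_i^{m-1}$. By Fatou's lemma, almost every $\sigma$ visits $Z$ only finitely often during $[0,1]$, and not at all if $\vol_{m-1}(Z)=0$. The same holds on each interval $[j,j+1]$, $j\in\mathbb Z$.

By (F2), almost every $\sigma$ consists of regular points. Now apply the preceding paragraph to the sets given by (a) with $A=\{x_0\}$, and to the set of discontinuity points of $\psi$ in $\Hc$. Lastly, $\sigma(0)$ and $\sigma(1)$ lie outside $\Cc$ for almost every $\sigma$, because $\vol(\Cc)=0$ by \eqref{polar}. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{AAC} Alberti, G., Ambrosio, L. and Cannarsa, P. (1992). On the singularities of convex functions. \emph{Manuscripta Math.} 76, 421--435.

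\bibitem{AKP} Alexander, S., Kapovitch, V. and Petrunin, A. (2024). \emph{Alexandrov Geometry: Foundations}. American Mathematical Society.

\bibitem{BBD} Banerjee, B., Banerjee, I. and Das, S. (2026). A central limit theorem for intrinsic Fr\'echet means on real Grassmannians. arXiv:2610.24159.

\bibitem{Be} Bertrand, J. (2008). Existence and uniqueness of optimal maps on Alexandrov spaces. \emph{Adv. Math.} 219, 838--851.

\bibitem{BL} Bhattacharya, R. and Lin, L. (2017). Omnibus CLTs for Fr\'echet means and nonparametric inference on non-Euclidean spaces. \emph{Proc. Amer. Math. Soc.} 145, 413--428.

\bibitem{BP} Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. \emph{Ann. Statist.} 33, 1225--1259.

\bibitem{BMS} Bru\`e, E., Mondino, A. and Semola, D. (2023). The metric measure boundary of spaces with Ricci curvature bounded below. \emph{Geom. Funct. Anal.} 33. arXiv:2205.10609.

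\bibitem{BGP} Burago, Yu., Gromov, M. and Perelman, G. (1992). A. D. Alexandrov spaces with curvature bounded below. \emph{Russian Math. Surveys} 47(2), 1--58.

\bibitem{CM} Cavalletti, F. and Mondino, A. (2020). New formulas for the Laplacian of distance functions and applications. \emph{Anal. PDE} 13, 2091--2147.

\bibitem{HH} Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. \emph{Ann. Inst. Statist. Math.} 67, 177--193.

\bibitem{HLW} Hotz, T., Le, H. and Wood, A. T. A. (2024). Central limit theorem for intrinsic Fr\'echet means in smooth compact Riemannian manifolds. \emph{Probab. Theory Related Fields} 189, 1219--1246.

\bibitem{Hu} Huckemann, S. (2012). On the meaning of mean shape: manifold stability, locus and the two sample test. \emph{Ann. Inst. Statist. Math.} 64, 1227--1259.

\bibitem{KLP} Kapovitch, V., Lytchak, A. and Petrunin, A. (2021). Metric-measure boundary and geodesic flow on Alexandrov spaces. \emph{J. Eur. Math. Soc.} 23, 29--62.

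\bibitem{Ki} Kirchheim, B. (1994). Rectifiable metric spaces: local structure and regularity of the Hausdorff measure. \emph{Proc. Amer. Math. Soc.} 121, 113--123.

\bibitem{LPRS} Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. \emph{J. Eur. Math. Soc.} 25, 2229--2250.

\bibitem{MMU} Mantegazza, C., Mascellani, G. and Uraltsev, G. (2014). On the distributional Hessian of the distance function. \emph{Pacific J. Math.} 270, 151--166.

\bibitem{MMT} Mattingly, J. C., Miller, E. and Tran, D. (2023). Central limit theorems for Fr\'echet means on stratified spaces. arXiv:2311.09455.

\bibitem{Oh} Ohta, S. (2012). Barycenters in Alexandrov spaces of curvature bounded below. \emph{Adv. Geom.} 12, 571--587.

\bibitem{OS} Otsu, Y. and Shioya, T. (1994). The Riemannian structure of Alexandrov spaces. \emph{J. Differential Geom.} 39, 629--658.

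\bibitem{Pal} Pal, S. (2026). A note on the cut-locus-corrected Fr\'echet mean central limit theorem. arXiv:2611.07956.

\bibitem{Pe} Perelman, G. (1991). Alexandrov's spaces with curvatures bounded from below II. Preprint. See also the gluing theorem in Petrunin, A. (1997), Applications of quasigeodesics and gradient curves, \emph{Comparison Geometry}, MSRI Publ. 30, 203--219.

\bibitem{Pt98} Petrunin, A. (1998). Parallel transportation for Alexandrov space with curvature bounded below. \emph{Geom. Funct. Anal.} 8, 123--148.

\bibitem{Pt07} Petrunin, A. (2007). Semiconcave functions in Alexandrov's geometry. \emph{Surveys in Differential Geometry} XI, 137--201.

\bibitem{QYY} Qiu, R., Yao, Y. and Yu, Z. (2026). Moving cut loci and Gaussian fluctuations of intrinsic Huber means on compact Riemannian manifolds. arXiv:2611.15177.

\bibitem{vdV} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

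\end{thebibliography}

\end{document}
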